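\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathsf H}

\title[Minimal lengths of equal-area partitions]{Minimal lengths of equal-area partitions of closed surfaces: possible initial values and eventual monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $L_n$ be the least total perimeter of a partition of a smooth closed connected surface $S$ into $n$ cells of equal area, which need not be connected. We prove that positive numbers $c_2,\dots,c_N$ are the first values of $L_n$ for some surface of prescribed genus in $\R^3$ if and only if $\frac{m}{m-1}c_m\le\frac{n}{n-1}c_n$ whenever $m$ divides $n$. In particular, $L_n$ can decrease over arbitrarily long ranges. We also prove that on every fixed surface the sequence is eventually increasing: for $n$ beyond a non-explicit threshold, $L_{n+1}-L_n$ lies between $0.42\sqrt{|S|/n}$ and $3.04\sqrt{|S|/n}$.
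\end{abstract}

\maketitle

\section{Introduction}

In this article we study how the cost of a minimal partition depends on the number of cells. Throughout, $S$ is a smooth closed connected surface, and
\[ L_n=L_n(S)=\min\{\Per(\omega_1)+\dots+\Per(\omega_n)\},\]
where the minimum is taken over the partitions of $S$ into sets of area $|\omega_i|=|S|/n$. The cells may be disconnected. Morgan \cite{morgan} proved that a minimizer exists and that its boundaries form a finite network $\Gamma$ of smooth curves, which meet in threes at angles $2\pi/3$. We write $\ell(\Gamma)$ for the length of a network, so that $L_n=2\ell(\Gamma)$.

Few values of $L_n$ are known. On the round sphere, the cases $n=2,3,4,12$ are due to Bernstein \cite{bernstein}, Masters \cite{masters}, Engelstein \cite{engelstein} and Hales \cite{hales-sphere}. Cox and Flikkema \cite{cox} computed candidates for $n\le32$. Bogosel and Oudet \cite{BO} designed a method which applies to general surfaces, and they tabulated the costs for the sphere and for a torus of revolution. Both of their tables are increasing. There is no evident reason for this, since merging two cells destroys the equality of the areas. We ask which tables can occur, and how much of the observed monotonicity is true in general.

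We answer the first question completely in Section \ref{sec-table}. Apart from positivity, the only restrictions on a finite table are
\[ \frac{m}{m-1}L_m\le\frac{n}{n-1}L_n\qquad\text{whenever $m$ divides $n$}.\]
Every positive table which satisfies them is realized exactly by a surface in $\R^3$, whose genus can be prescribed. The model for this statement is the theorem of Colin de Verdi\`ere \cite{cdv} on prescribing finitely many Laplace eigenvalues, from which we borrow the idea of reducing the problem to a weighted graph.

The behaviour is different when the surface is fixed and $n$ grows. In Section \ref{sec-gap} we prove that
\[ 0.42\sqrt{|S|/n}\le L_{n+1}-L_n\le3.04\sqrt{|S|/n}\qquad\text{for } n\ge n_0(S).\]
The honeycomb theorem of Hales \cite{hales} gives $L_n=2\sqrt[4]{12}\sqrt{n|S|}+o(\sqrt n)$, but even a bounded remainder would be too large to determine the sign of these differences. To our knowledge eventual monotonicity is new, also for the round sphere.

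The proof compares $L_n$ and $L_{n\pm1}$ directly. In Section \ref{sec-structure} we find a region where a minimal partition is close to a honeycomb, and where its pressure is close to the mean pressure. In Section \ref{sec-honey} we remove or add one cell in a honeycomb. We then insert this modification in the minimal partition and equalize the areas by Moser's flow \cite{moser}.

Two of these steps have close predecessors. Stability versions of the honeycomb theorem were proved by Caroccia and Maggi \cite{CM} on flat tori and by Caroccia, DeMason and Maggi \cite{CDM} for planar clusters. We need a qualitative version for curved surfaces and disconnected cells, which we derive from the inequality of Hales. It is also known that the edges of a honeycomb can be translated without changing the total length, see Corneli et al.\ \cite{corneli} and Nobili and Novaga \cite{NN}. We show that such a deformation can make one cell disappear while all the other areas stay almost equal.

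\section{Prescribing finitely many optimal costs}\label{sec-table}

\begin{thm}\label{thm-table}
Let $N\ge2$ and $g\ge0$ be integers and let $c_2,\dots,c_N>0$. There is a smooth closed connected surface $S$ of genus $g$, embedded in $\R^3$, with $L_n(S)=c_n$ for $2\le n\le N$ if and only if
\begin{equation}\label{divisibility}
\frac{m}{m-1}c_m\le\frac{n}{n-1}c_n\qquad\text{whenever } 2\le m\le n\le N \text{ and } m\mid n.
\end{equation}
\end{thm}

\emph{Proof:} Take a minimal partition into $n$ cells and merge the cells at random into $m$ groups of $n/m$. Two given cells fall in different groups with probability $(n-n/m)/(n-1)$. Averaging gives $L_m\le\frac{n-n/m}{n-1}L_n$, which is \eqref{divisibility}.

Conversely, assume \eqref{divisibility} and put $b_n=\frac n{n-1}c_n$. The surface will consist of large pieces indexed by
\[ Z=\prod_{k=2}^N\{0,\dots,k-1\},\]
each piece $z\ne0$ being joined to the piece $0$ by a neck.

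{\bf The areas of the pieces.} Let $\mathcal M$ be the affine space of signed measures on $Z$ which give mass $1/k$ to each set $\{z_k=j\}$. It contains the uniform probability. Avoiding finitely many hyperplanes, we choose $\mu\in\mathcal M$ with positive masses and with the following property: if $\mu(A)=1/m$ for some $A\subset Z$ and $2\le m\le N$, then the mass of $A$ is constant on $\mathcal M$.

The indicator of such a set $A$ is orthogonal to all measures with zero marginals, so it is a sum of functions of one coordinate each. If two summands were non-constant, the sum would take at least three values. Hence $A=\{z_k\in B\}$ for some $k$ and some set $B$ with $k/m$ elements. Two sets of this form intersect if they use different coordinates. We have shown:
\begin{quote}
$(*)$ Every partition of $Z$ into $m$ sets of equal mass, $2\le m\le N$, is obtained by dividing the values of one coordinate $z_k$, with $m\mid k$, into $m$ groups of equal size.
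\end{quote}

{\bf The lengths of the necks.} We choose $\lambda_z>0$, for $z\neq0$, such that
\begin{equation}\label{necks}
\sum_{z:\,z_k=j}\lambda_z=\frac{b_k}{2k}\qquad(2\le k\le N,\ 1\le j\le k-1).
\end{equation}
To do so, give a small common value to $\lambda_z$ when $z$ has at least two non-zero coordinates. Each equation then determines one of the remaining numbers. For a partition as in $(*)$, twice the sum of $\lambda_z$ over the indices separated from $0$ equals
\begin{equation}\label{cut}
2\Big(k-\frac km\Big)\frac{b_k}{2k}=\Big(1-\frac1m\Big)b_k\ge\Big(1-\frac1m\Big)b_m=c_m,
\end{equation}
with equality for $k=m$.

{\bf The surface.} Take a smooth closed surface $\Sigma_0\subset\{x_3\le0\}$ of genus $g$ which contains a disc of the plane $x_3=0$. For $z\ne0$ take smooth topological spheres $\Sigma_z\subset\{x_3\ge0\}$, lying in disjoint vertical cylinders, each of which shares a flat disc $D_z$ with $\Sigma_0$. We give each of these surfaces a vertical cylindrical part, and we lengthen these parts so that the areas are proportional to $\mu$.

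Dilate the configuration by a large factor $t$ and lift the spheres by one unit. At the centre of each $tD_z$, remove a disc of fixed radius from both sheets and insert a smooth neck of revolution, independent of $t$, whose shortest parallel has length $\lambda_z$. These parallels cut the resulting surface into pieces indexed by $Z$. The areas have changed by $O(1)$, and we make them exactly proportional to $\mu$ again by adjusting the cylindrical parts. This defines an embedded surface $S$ of genus $g$. Grouping its pieces according to $z_m$ gives $L_m(S)\le c_m$.

{\bf The lower bound.} Let $\Gamma$ be the network of a minimal partition of $S$ into $m\le N$ cells. Before the discs are removed, each of the closed surfaces satisfies an isoperimetric inequality $\min(|E|,|E^c|)\le C\Per(E)^2$, with $C$ independent of $t$. The part of a cell which lies on it has perimeter at most $c_m$ plus the lengths of the boundaries of the removed discs. Hence one cell, with index $\chi(z)$, covers the piece $z$ up to an area bounded independently of $t$. It follows that $\mu(\chi^{-1}(i))=1/m+O(t^{-2})$. Since $Z$ is finite, for large $t$ these masses equal $1/m$, and $(*)$ applies to $\chi$.

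Consider the circles concentric with the neck $z$, on either of its two flat sheets. Their radii fill an interval of length comparable to $t$. The radii of those which meet $\Gamma$ have measure at most $\ell(\Gamma)\le c_m$. The circles contained in a cell other than the dominant one sweep a bounded area. For large $t$ there is therefore a circle in the cell $\chi(0)$ on the lower sheet, and a circle in the cell $\chi(z)$ on the upper sheet.

If $\chi(z)\ne\chi(0)$, then $\Gamma$ meets every meridian of the annulus between these circles. The angular coordinate is $2\pi/\lambda_z$-Lipschitz there, so the annulus contains a length at least $\lambda_z$ of $\Gamma$. These annuli are disjoint, and \eqref{cut} gives $2\ell(\Gamma)\ge c_m$. \hfill $\square$

\begin{rem}\label{rem-decreasing}
There are no divisibility relations among $k,\dots,2k-1$. Thus for $k\ge2$ the numbers $L_k,\dots,L_{2k-1}$ can take any positive values on a topological sphere, and in particular they can decrease. This range cannot be extended, since $L_{2k}>L_k$ on every surface.
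\end{rem}

\section{Structure of the optimal partitions for large $n$}\label{sec-structure}

From now on $S$ is fixed. It may be any smooth closed connected Riemannian surface, which we regard as isometrically embedded in a Euclidean space. Let $S_n$ be the dilation of $S$ with area $n$, and let $\Gamma_n$ be the network of a minimal partition of $S_n$ into $n$ cells. Unless stated otherwise, constants $C$ depend only on $S$.

Put $p=\sqrt[4]{12}$. The regular hexagon of unit area has side $p/3$, and a \emph{honeycomb} is the network of a tiling by such hexagons. Networks are said to converge if they do so as varifolds. This means that the integrals $\int_\Gamma h(x,\tau)$ converge, where $\tau$ is the unit tangent and $h$ is continuous, compactly supported and even in $\tau$.

We first recall the inequality of Hales. Consider a closed, piecewise simple, rectifiable plane curve, cut into $k\ge2$ arcs by marked points which need not be distinct. Let $\ell$ be its length and $a$ its signed area. For each arc $e$, let $x_e$ be the signed area enclosed by $e$ followed by its reversed chord. Define
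\[ T=\sum_e\max\big(-\tfrac12,\min(x_e,\tfrac12)\big),\qquad D=\ell+pT+0.0505(k-6)-2p\min(1,a).\]

\begin{thm}[Hales {\cite[Theorem 4]{hales}}]\label{thm-hales}
If $a\ge a_k:=4\pi/(p^2k^2)$, then $D\ge0$. Equality holds only for the regular hexagon of unit area, marked at its vertices.
\end{thm}

Dido's inequality $|x_e|\le\ell(e)^2/(2\pi)$ gives $\min(|x_e|,\frac12)\le\ell(e)/(2\sqrt\pi)$. Since $p/(2\sqrt\pi)<0.53$, every marked curve satisfies
\begin{equation}\label{dido}
\ell+pT\ge0.47\,\ell.
\end{equation}
We call a marked curve \emph{$\eta$-regular} if $k=6$, $\ell\le2p+\eta$, and the marked points are within $\eta$ of the successive vertices of a positively oriented regular hexagon of unit area.

\begin{lem}\label{lem-curve}
There are $\theta\in(0,0.47)$ and, for each $\eta>0$, a number $\delta_\eta>0$ with the following property. If $a\ge(1-\theta)^2a_k$, then $D\ge0$, and $D\ge\delta_\eta\ell$ unless the curve is $\eta$-regular.
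\end{lem}

\emph{Proof:} Consider a sequence of marked curves with $a\ge(1-o(1))a_k$ and $D\le o(1)\ell$. By \eqref{dido}, both $\ell$ and $k$ are bounded. After translations and passing to a subsequence, $k$ is constant and the arcs converge uniformly, so their signed areas converge too. Replace each limit arc by the circular arc, possibly degenerate, with the same endpoints and signed area. This does not increase the length, so the new curve has $a\ge a_k$ and $D\le0$. By Theorem \ref{thm-hales} it is the regular hexagon of unit area, and no length was lost in the limit. Thus, along the subsequence, $a\to1$ and the curves are eventually $\eta$-regular for every $\eta$.

Since $a_6<1$, it follows that for small $\theta$ all curves with $(1-\theta)^2a_k\le a\le a_k$ satisfy $D\ge\theta\ell$. For curves with $a\ge a_k$, the same argument gives $\delta_\eta$ by contradiction. \hfill $\square$

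For a finite plane graph $\Gamma$ with piecewise smooth edges, put
\[ G(\Gamma)=\ell(\Gamma)-p\sum_F\min(1,|F|),\]
where $F$ runs over the bounded faces. The boundary of any face consists of closed walks. We orient them with the face on the left and mark them at the vertices of degree at least three. A bounded face $F$ has one outer walk, whose signed area is at least $|F|$. An edge is \emph{$\eta$-regular} if both of its orientations belong to $\eta$-regular outer walks.

\begin{lem}\label{lem-graph}
We have $G(\Gamma)\ge0$. Moreover, $\Gamma$ has a subgraph $\Gamma'$ whose $\eta$-regular edges cover $\Gamma$ up to a length $C_\eta G(\Gamma)$, where $C_\eta$ depends only on $\eta$.
\end{lem}

\emph{Proof:} We use the edge deletion argument of \cite{hales}, keeping track of the gain. Repeat the following operations as long as possible, ignoring vertices of degree zero or two.
\begin{enumerate}
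\item Delete an edge which has the same face on both sides.
\item If an outer walk consists of a single edge $e$, delete it. Here $p\min(1,a)\le p\sqrt a\le0.53\,\ell(e)$.
\item If an outer walk has $k\ge2$ and $a<(1-\theta)^2a_k$, delete its longest edge $e$. Here $\ell(e)\ge2\sqrt{\pi a}/k$, so $pa\le(1-\theta)\ell(e)$.
\end{enumerate}
Merging a face $F$ with another face lowers the sum in $G$ by at most $\min(1,|F|)$. Each operation therefore lowers $G$ by at least $\theta$ times the deleted length, and the final graph $\Gamma'$ satisfies $G(\Gamma)\ge G(\Gamma')+\theta\,\ell(\Gamma\setminus\Gamma')$.

All vertices of $\Gamma'$ have degree at least three, so Euler's formula gives $\sum(k-6)\le0$ over the outer walks. The sum of $T$ over all the walks vanishes, since each edge is traversed once in each direction. Using \eqref{dido} we obtain
\[ 2G(\Gamma')\ge\sum_{\text{outer walks}}D+0.47\sum_{\text{other walks}}\ell .\]
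Lemma \ref{lem-curve} applies to every outer walk of $\Gamma'$ and gives both assertions. \hfill $\square$

\begin{prop}\label{prop-local}
We have $\ell(\Gamma_n)=(p+o(1))n$. There are sets $A_n\subset S_n$ with $|A_n|=(1-o(1))n$ and with the following property. Around any points $y_n\in A_n$ there are area-preserving coordinates, defined on discs which exhaust the plane, in which the metrics converge smoothly to the Euclidean one. Every subsequence has a further subsequence along which, in these coordinates,
\begin{enumerate}
\item $\Gamma_n$ converges to a honeycomb $\HH$;
\item for each hexagon $H$ of $\HH$ there are cells $\omega_n^H$ with $|\omega_n^H\triangle H|\to0$.
\end{enumerate}
\end{prop}

\emph{Proof:} Fix $\zeta>0$. Triangulate $S$ so that each triangle lies in an area-preserving $(1+\zeta)$-bi-Lipschitz chart. A generic triangulation is transverse to all the countably many networks considered. We dilate the triangles and the charts together with $S$.

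Cover each triangle by a honeycomb in its chart and keep the complete hexagons. There remain $O(\sqrt n)$ fragments, whose total area is an integer. With $O(\sqrt n)$ further cuts of bounded length they can be grouped into cells of unit area. Thus $\ell(\Gamma_n)\le(1+\zeta)pn+O(\sqrt n)$.

For each triangle, consider now the plane graph formed by its boundary and the part of $\Gamma_n$ inside it. All its bounded faces have area at most one. Summing over the triangles,
\[ 0\le\sum G\le(1+\zeta)\ell(\Gamma_n)+O(\sqrt n)-pn\le(C\zeta+o(1))n.\]
As $\zeta$ is arbitrary, this proves the first assertion.

Given $\eta$, call \emph{exceptional} the part of these graphs which is not covered by the $\eta$-regular edges of Lemma \ref{lem-graph}. Its length is at most $C_\eta(C\zeta+o(1))n$. Choose $\zeta\le\eta$ small enough. By Fubini's theorem, for large $n$ and for $y$ outside a set of area $\eta n$, the coordinate disc of centre $y$ and radius $1/\eta$ lies in one triangle and contains exceptional length at most $\eta$. Letting $\eta=\eta_n$ tend to zero slowly enough defines $A_n$ and the coordinates.

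Let $y_n\in A_n$. No cell fills half of the unit disc around $y_n$. By the relative isoperimetric inequality, the length of $\Gamma_n$ in this disc is bounded below, so the disc meets a regular outer walk. Along a subsequence this walk converges to a regular hexagon. Its six edges are too long to be exceptional. Across each of them there is thus another regular outer walk, which converges to the adjacent hexagon. By iteration we obtain all the hexagons of a honeycomb $\HH$.

The holes of the corresponding faces have exceptional boundaries, so their area tends to zero. These faces therefore converge in measure to the hexagons, and leave no room for other regular faces in a bounded region. Hence, locally and up to a vanishing length, $\Gamma_n$ consists of one arc for each edge of $\HH$. The endpoints and the length of this arc converge to those of the edge, which proves (1).

Finally, the length of $\Gamma_n$ in a compact subset of an open hexagon $H$ tends to zero. By the relative isoperimetric inequality one cell fills $H$ up to an area $o(1)$. This cell has area one, which gives (2). \hfill $\square$

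We next estimate the first order cost of exchanging area between such a region and the whole surface. The first variation of a network along a vector field $X$ is $\delta\Gamma(X)=\int_\Gamma\langle\nabla_\tau X,\tau\rangle$. By minimality, $\delta\Gamma_n(X)=0$ whenever $\di X=0$. For a smooth function $\phi$ on $S_n$ with mean value $\bar\phi$, define
\[ X[\phi]=\nabla\Delta^{-1}(\phi-\bar\phi),\qquad P_n(\phi)=\delta\Gamma_n(X[\phi]).\]
When $\int\phi=1$, one can think of $P_n(\phi)$ as the pressure averaged against $\phi$, minus the mean pressure.

The derivatives of order $j\ge1$ of the Green function of $S$ are $O(d^{-j})$, where $d$ is the distance to the pole, and these bounds are invariant under dilations. We combine them with interior elliptic estimates. If $\phi$ is supported in $B_R(y)$ and $|\nabla^j\phi|\le CR^{-2-j}$ for $j\le3$, then for large $n$
\begin{equation}\label{green}
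|\nabla^jX[\phi](x)|\le C\,(R+d(x,y))^{-1-j}\qquad(j=0,1,2).
\end{equation}

\begin{prop}\label{prop-pressure}
Let $\sigma>0$. For large $n$ there are points $y_n\in A_n$ such that
\begin{equation}\label{growth}
\ell(\Gamma_n\cap B_r(y_n))\le Cr^2\qquad\text{for all } r>0,
\end{equation}
and such that the following holds along any subsequence given by Proposition \ref{prop-local}. If smooth functions $\phi_n$ are supported in a fixed coordinate disc, are bounded in $C^3$ and satisfy $|\int\phi_n|=1$, then $\limsup|P_n(\phi_n)|\le\sigma$.
\end{prop}

\emph{Proof:} Since $\ell(\Gamma_n)\le Cn$, the Hardy--Littlewood maximal inequality gives \eqref{growth}, with a suitable $C$, outside a set of area $n/4$.

Let $\psi_y^R\ge0$ be a smooth radial bump of fixed profile, with support in $B_R(y)$ and integral one. Using the embedding, we regard $\nabla X[\psi^R_y]$ as a matrix-valued function. For matrix-valued functions or measures $f$ put
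\[ Kf(y)=\int_{S_n}\langle\nabla X[\psi_y^R],f\rangle .\]
The operator $K$ is bounded on $L^2$, uniformly in $R$ and large $n$. Indeed, its adjoint is an averaging operator followed by $\nabla^2\Delta^{-1}$, and the estimate $\|\nabla^2v\|_2\le C\|\Delta v\|_2$ is invariant under dilations. By \eqref{green}, the kernel of $K$ is $O(d^{-2})$ and its derivative in the integration variable is $O((R+d)^{-3})$. The Calder\'on--Zygmund theorem \cite[Chapter III]{CW} therefore gives
\begin{equation}\label{weak}
|\{|Kf|>\lambda\}|\le C\|f\|_{L^1}/\lambda\qquad(\lambda>0).
\end{equation}

Let $\nu$ be the measure $\tau\otimes\tau\,d\ell$ on $\Gamma_n$, so that $P_n(\psi_y^R)=K\nu(y)$. For $1\le r\le R$ put $\nu_r(x)=\int\psi^r_z(x)\,d\nu(z)$. The bound on the derivative of the kernel gives
\begin{equation}\label{mollify}
\|K\nu-K\nu_r\|_{L^1}\le Cr\int_{\Gamma_n}\int_{S_n}(R+d(z,y))^{-3}\,dy\,d\ell(z)\le Cnr/R.
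\end{equation}

Let $\Pi$ be the projection on the tangent plane. We have $K\Pi=0$ by the divergence theorem. On a honeycomb, $\tau\otimes\tau\,d\ell$ is periodic and its mean is $p/2$ times the identity. By Proposition \ref{prop-local}, for fixed $r$ we thus have $|\nu_r-\frac p2\Pi|\le C/r+o(1)$ uniformly on $A_n$. The matrices $\nu_r$ are positive semidefinite, and $\int\operatorname{tr}\nu_r=\ell(\Gamma_n)=(p+o(1))n$. Subtracting the integral over $A_n$ bounds the integral of $|\nu_r|$ over its complement, and we get
\[ \|\nu_r-\tfrac p2\Pi\|_{L^1}\le(C/r+o(1))n.\]
Together with \eqref{weak} and \eqref{mollify}, this gives
\[ |\{y:|P_n(\psi_y^R)|>\sigma\}|\le\frac C\sigma\Big(\frac1r+\frac rR+o(1)\Big)n.\]
Fix $r$ and $R=r^2$ so large that the right side is eventually at most $n/4$. We can then choose $y_n\in A_n$ which satisfies \eqref{growth} and $|P_n(\psi^R_{y_n})|\le\sigma$.

The function $\phi_n-(\int\phi_n)\psi^R_{y_n}$ has integral zero. Hence it is the divergence of a field $Y_n$ which is supported in a fixed coordinate disc and bounded in $C^2$. Since $\delta\Gamma_n$ vanishes on divergence-free fields, the value of $P_n$ on this function is $\delta\Gamma_n(Y_n)$. This tends to zero, because the $Y_n$ are precompact in $C^1$ and the honeycomb has zero first variation. \hfill $\square$

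\section{Removing or adding a cell in the case of the honeycomb}\label{sec-honey}

Put
\[ \gamma_-=-\Big(\frac{47}{16}-\frac{3\sqrt3}2\Big)\frac p3=-0.2105\ldots,\qquad\gamma_+=\sqrt6\,\frac p3=1.5196\ldots\]
When two infinite networks coincide outside a compact set, the differences of their lengths and of their first variations are computed on that set.

\begin{prop}\label{prop-honey}
There are absolute constants $r_0,C>0$ with the following property. For every $\eta>0$ and each sign $\pm$, some finite number $k$ of hexagons of a honeycomb $\HH$ can be replaced by $k\pm1$ polygonal cells which tile the same region, so that the new network $\HH^\pm$ satisfies:
\begin{enumerate}
\item the new cells have areas $1+m_i$, with $\sum|m_i|\le2$ and $\max|m_i|\le\eta$;
\item each cell contains a disc of radius $r_0$, and each unit disc contains a length at most $C$ of $\HH^\pm$;
\item $\ell(\HH^\pm)-\ell(\HH)\le\gamma_\pm$;
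\item $|\delta\HH^\pm(X)-\delta\HH(X)|\le C\|\nabla X\|_\infty$ for every $C^1$ field $X$.
\end{enumerate}
\end{prop}

\emph{Proof:} We index the hexagons by the triangular lattice $\Lambda$ of their centres. In this proof, lengths are measured in units of the side $p/3$.

{\bf Deformations which keep the length.} Let $w:\Lambda\to\R$ have finite support. Translate the line which carries the edge between two neighbours $i,j$, so that its signed distance from $i$ is $1+w_i-w_j$ times the apothem. This is the usual parametrization of power diagrams \cite{AHA}. The three lines at a vertex remain concurrent, because their normals and their displacements both add up to zero.

If $j_a$, $a\in\mathbb Z/6\mathbb Z$, are the neighbours of $i$ and $h_a=1+w_i-w_{j_a}$, then the polygon $i$ has signed sides
\[ s_a=h_{a-1}+h_{a+1}-h_a=1+w_i+w_{j_a}-w_{j_{a-1}}-w_{j_{a+1}}.\]
Its signed area, relative to that of the hexagon, is $V_i=\frac16\sum_ah_as_a$. Each value of $w$ occurs in six edges with a plus sign and in six edges with a minus sign, so the total signed length is unchanged. If all sides are non-negative, the polygons are convex and positively oriented. They then tile the plane, since their oriented boundaries cancel and they agree with the hexagons far away.

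Put $\hat s_k=\frac16\sum_as_ae^{-\mathrm i\pi ka/3}$. The map $h\mapsto s$ multiplies the frequencies $0,\pm1,\pm2,3$ by $1,0,-2,-3$ respectively. Therefore $\hat s_{\pm1}=0$ and $\hat s_0=1+f_i$, where $f_i=w_i-\frac16\sum_aw_{j_a}$. The Parseval identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{area}
V_i=(1+f_i)^2-q_i,\qquad |s_a-1-f_i|\le\sqrt{7q_i},\qquad\text{where } q_i=|\hat s_2|^2+\tfrac13|\hat s_3|^2.
\end{equation}
The identity $\sum_i(V_i-1)=0$ holds for small $w$, and hence for all $w$ since it is polynomial. As $\sum f_i=0$, it reads
\begin{equation}\label{isometry}
\sum_iq_i=\sum_if_i^2.
\end{equation}

By \eqref{area} and \eqref{isometry}, the linear map $f\mapsto s-1$ is bounded in $\ell^2$. The functions $f$ which come from finitely supported $w$ are dense in $\ell^2(\Lambda)$, because a square summable discrete harmonic function vanishes. We may thus define $s$, $q$ and $V$ for every $f\in\ell^2(\Lambda)$. The relations $\hat s_0=1+f_i$ and $\hat s_{\pm1}=0$, as well as \eqref{area} and \eqref{isometry}, remain valid.

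{\bf Prescribing the areas.} Put $t=-1$ for the sign $-$ and $t=\sqrt2-1$ for the sign $+$. Call a function \emph{symmetric} if it is invariant under the rotation by $\pi/3$ about $0\in\Lambda$. Let $m^*$ be a symmetric function which equals $\mp1/M$ at $M$ non-zero sites and vanishes elsewhere, where $M\ge\max(1200,2/\eta)$. Consider the weakly compact convex set
\[ \mathcal K=\Big\{f\in\ell^2(\Lambda)\text{ symmetric}:\ f_0=t,\ \sum_{i\ne0}f_i^2\le\tfrac1{16}\Big\},\]
and define
\[ (\Theta f)_0=t,\qquad(\Theta f)_i=\sqrt{1+m_i^*+q_i}-1\quad(i\ne0).\]
For $f\in\mathcal K$ we have $\sum q_i\le17/16$, and $q_0=0$ by symmetry. Every other orbit has six points, so $\|q\|_2\le17/(16\sqrt6)$. Since $|(\Theta f)_i|\le|m^*_i|+q_i/2$ for $i\ne0$, and
\[ M^{-1/2}+\frac{17}{32\sqrt6}<\frac14,\]
the map $\Theta$ preserves $\mathcal K$. It is weakly continuous, because each coordinate depends continuously on finitely many bounded linear functionals. By the Schauder--Tychonoff theorem it has a fixed point $f$.

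For this $f$ we have $V_i=1+m_i^*$ for $i\neq0$, and $V_0=(1+t)^2=1\pm1$. Moreover $f\in\ell^1$, since $q\in\ell^1$. By \eqref{area} and \eqref{isometry}, $2\sum f_i=\sum(V_i-1)=0$.

{\bf The sides away from the central cell stay positive.} The central sides equal $1+t$. If $i\ne0$ and $q_i\le17/192$, then by \eqref{area} all the sides of the cell $i$ are at least
\[ \sqrt{1-1/M}-\sqrt{119/192}>0.21.\]
For the sign $+$ we have $\sum q_i<1/4$, so $q_i<1/24$ and this covers all the cells.

For the sign $-$, consider an edge between two non-zero sites $i,j$. If they lie in different orbits, then $q_i+q_j\le17/96$, so the edge is again longer than $0.21$. Otherwise both sites are neighbours of $0$, and we call the edge a \emph{spoke}. The relation $\hat s_{\pm1}=0$ means that $s_a+s_{a+1}=s_{a+3}+s_{a+4}$. By symmetry, the sides of a neighbour of $0$ are therefore $(0,x,y,z,y,x)$, where $x=y+z$ is the length of a spoke and $y,z>0.21$. Since $f_i\ge0$ for this cell, its perimeter satisfies $6\le3x+y<4x$. Thus the spokes are longer than $3/2$.

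{\bf Truncation.} Bounded discrete harmonic functions on $\Lambda$ are constant. By the Hahn--Banach theorem, the functions which come from finitely supported $w$ are thus dense among the $\ell^1$ functions of sum zero. We approximate $f$ in this way, symmetrize $w$, and multiply it by a factor close to one to restore $f_0=t$. The sides converge uniformly and the numbers $V_i-1$ converge in $\ell^1$.

We obtain a tiling which differs from $\HH$ in finitely many cells and has the same length. Its central cell is a point for the sign $-$, and a regular hexagon of side $\sqrt2$ for the sign $+$. The other sides are positive and bounded by an absolute constant, and for the sign $-$ the spokes are longer than $3/2$. The non-central cells satisfy (1). They satisfy (2) because they are convex, with bounded diameter and area close to one. At every vertex the unit vectors along the edges add up to zero, so the first variation is the same as that of $\HH$.

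{\bf The central cell.} For the sign $+$, cut the central hexagon into two cells of unit area, along a segment of length $\sqrt6$ which joins the midpoints of two opposite sides.

For the sign $-$, six spokes meet at $0$ at angles $\pi/3$. Group them into three adjacent pairs and erase their parts within distance $1/2$ of $0$. On the bisector of each pair take the point at distance $1/(2\sqrt3)$ from $0$, and join it to $0$ and to the two free ends. This replaces a length $3$ by a length $3\sqrt3/2$.

Across each spoke, an area of $1/(16\sqrt3)$ square units has changed cell. We return it by replacing the part of the spoke between the distances $1/2$ and $3/2$ by the two equal sides of an isosceles triangle of height $1/(8\sqrt3)$. This costs $\sqrt{1+1/48}-1\le1/96$ per spoke. All the areas are preserved, and the total gain is at least $3-3\sqrt3/2-1/16$.

In both cases (3) holds and (2) is preserved. The last step changes only a bounded length of the network, which gives (4). \hfill $\square$

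\section{Comparing consecutive optimal costs on general surfaces}\label{sec-gap}

\begin{thm}\label{thm-gap}
For every smooth closed connected Riemannian surface $S$ there is $n_0$ such that
\[ 0.42\sqrt{|S|/n}\le L_{n+1}(S)-L_n(S)\le3.04\sqrt{|S|/n}\qquad\text{for all } n\ge n_0.\]
\end{thm}

\emph{Proof:} Since $2\gamma_-<-0.42$ and $2\gamma_+<3.04$, it is enough to show that
\begin{equation}\label{goal}
\limsup_{n\to\infty}\ \tfrac12\sqrt{n/|S|}\,(L_{n\pm1}-L_n)\le\gamma_\pm.
\end{equation}
Fix the sign and small numbers $\sigma,\eta>0$, and put $n^*=n\pm1$. We work along a subsequence which realizes the upper limit and for which Propositions \ref{prop-local} and \ref{prop-pressure} hold, with points $y_n$ and honeycomb $\HH$. Let $\HH^\pm$ be given by Proposition \ref{prop-honey}. The constants $C$ below do not depend on $\sigma$ or $\eta$.

{\bf Inserting the modified honeycomb.} Choose concentric coordinate discs $B\Subset B'$ which contain all the modified cells and meet the same hexagons of $\HH$. Call a cell of the minimal partition \emph{foreign} if it is not one of the $\omega_n^H$ with $H$ meeting $B'$.

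The sum of the perimeters in $B'$ of all the cells tends to $2\ell(\HH\cap B')$. By lower semicontinuity, the cells $\omega_n^H$ already account for this amount. The relative isoperimetric inequality then gives
\begin{equation}\label{foreign}
\sum_{\omega\text{ foreign}}|\omega\cap B'|^{1/2}\le C\sum_{\omega\text{ foreign}}\Per(\omega;B')\to0.
\end{equation}
By Fubini's theorem there are concentric discs $B\subset B^{(n)}\subset B'$, with boundary transverse to $\Gamma_n$, such that the sets $H\setminus\omega_n^H$ cover a length $o(1)$ of $\partial B^{(n)}$.

Inside $B^{(n)}$ we replace the partition by that of $\HH^\pm$, giving the cell which comes from a hexagon $H$ the label of $\omega_n^H$. For the sign $+$, one half of the central hexagon gets a new label. For the sign $-$, whatever remains of the central cell outside $B^{(n)}$ is given to one of its six neighbours. Finally, we return to each foreign cell the area it has lost, in the form of a small disc. By \eqref{foreign} the sum of the radii of these discs tends to zero. We can therefore place them all near one interior point of a cell in $B$, at a cost $o(1)$.

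We now have $n^*$ cells $\tilde\omega_i$. Their boundaries lie in a network $\tilde\Gamma_n$ which agrees with $\Gamma_n$ outside $B'$ and converges to $\HH^\pm$. In particular
\begin{equation}\label{insert}
\ell(\tilde\Gamma_n)\le\ell(\Gamma_n)+\gamma_\pm+o(1).
\end{equation}
The foreign cells have area exactly one. The other cells, whose number does not depend on $n$, have areas $1+m_{i,n}$ with $m_{i,n}\to m_i$. Here $m_i=0$ for the unmodified hexagons.

{\bf Equalizing the areas.} For each non-foreign cell choose a smooth bump $\varphi_i$ of integral one, independent of $n$ in the coordinates, which is supported in $\tilde\omega_i\cap B$ for large $n$. For the modified cells we use translates of one fixed bump of radius $r_0/2$. Put
\[ \phi_n=\sum_im_{i,n}\varphi_i,\qquad J=\frac n{n^*}(1-\phi_n),\qquad X=-\frac n{n^*}X[\phi_n].\]
Then $\int\phi_n=n-n^*=\mp1$ and $\di X=J-1$. The integral of $J$ over every cell is $n/n^*$. We also have $J\ge1/2$ when $\eta$ is small and $n$ is large.

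Following Moser \cite{moser}, let $J_t=(1-t)J+t$, and let $\Phi_t$ be the flow of $W_t=X/J_t$ for $0\le t\le1$. Since $\partial_tJ_t+\di(J_tW_t)=0$, we have $|\Phi_1(E)|=\int_EJ$ for every measurable set $E$. The sets $\Phi_1(\tilde\omega_i)$ thus form a partition of $S_n$ into $n^*$ cells of equal area.

{\bf The cost of the flow.} Let $d_i$ be the distance to the centre of $\varphi_i$, and put
\[ \alpha=\sum_i\kappa_i(1+d_i)^{-1},\qquad\beta=\sum_i\kappa_i(1+d_i)^{-3}.\]
Here $\kappa_i=|m_{i,n}|$ for the modified cells. For the other cells, $\kappa_i$ is $|m_{i,n}|$ times a large constant depending on $\varphi_i$. In both cases $\kappa_i\to|m_i|$, so $\beta\le\alpha\le3$ for large $n$. By \eqref{green} and the Cauchy--Schwarz inequality,
\[ |X|\le C\alpha,\qquad|\nabla X|+|J-1|\le C\sqrt{\alpha\beta},\qquad|\nabla^2X|+|\nabla J|+|\nabla^2J|\le C\beta.\]
Differentiating $W_t=X/J_t$, we deduce
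\[ |\nabla W_t-\nabla X|+|\nabla\partial_tW_t|+|W_t||\nabla^2W_t|+|\nabla W_t|^2\le C\alpha\beta.\]

The derivative of $\ell(\Phi_t(\tilde\Gamma_n))$ at $t=0$ is $\delta\tilde\Gamma_n(W_0)$. Its second derivative is bounded by a constant times the integral over $\Phi_t(\tilde\Gamma_n)$ of the last three terms above. The flow moves points by a bounded distance, so it changes $\beta$ by a bounded factor. It also changes the length element by a bounded factor. Taylor's formula gives
\begin{equation}\label{taylor}
\ell(\Phi_1(\tilde\Gamma_n))\le\ell(\tilde\Gamma_n)+\delta\tilde\Gamma_n(X)+C\|\alpha\|_\infty\int_{\tilde\Gamma_n}\beta.
\end{equation}

The centres of the bumps in the modified cells are $r_0$-separated. At any point, those within distance $\eta^{-1/2}$ contribute at most $C\sqrt\eta+o(1)$ to $\alpha$, since $|m_i|\le\eta$. The others contribute at most $2\sqrt\eta+o(1)$, since $\sum|m_i|\le2$. Hence
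\[ \|\alpha\|_\infty\le C\sqrt\eta+o(1).\]
By \eqref{growth}, the integral of $\beta$ over $\tilde\Gamma_n\setminus B_\rho(y_n)$ is at most $C/\rho$ for large $\rho$. On $B_\rho(y_n)$ we use the convergence to $\HH^\pm$ and Proposition \ref{prop-honey}(2). Letting $\rho\to\infty$ gives $\limsup\int_{\tilde\Gamma_n}\beta\le C$.

It remains to bound the first variation. Proposition \ref{prop-pressure} gives $|\delta\Gamma_n(X)|\le\sigma+o(1)$. Along a further subsequence, the fields $X$ converge in $C^1_{\rm loc}$ to a field $X_\infty$ with $\|\nabla X_\infty\|_\infty\le C\sqrt\eta$. By Proposition \ref{prop-honey}(4),
\[ \delta\tilde\Gamma_n(X)-\delta\Gamma_n(X)\to\delta\HH^\pm(X_\infty)-\delta\HH(X_\infty)\le C\sqrt\eta.\]
Combining these estimates with \eqref{insert} and \eqref{taylor}, we obtain
\[ \tfrac12\sqrt{n/|S|}\,(L_{n^*}-L_n)\le\ell(\Phi_1(\tilde\Gamma_n))-\ell(\Gamma_n)\le\gamma_\pm+\sigma+C\sqrt\eta+o(1).\]
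Since $\sigma$ and $\eta$ are arbitrary, \eqref{goal} follows. \hfill $\square$

\begin{rem}
Since $L_n\sim2p\sqrt{n|S|}$, the lower constant in Theorem \ref{thm-gap} cannot exceed $p\approx1.861$, and the upper constant cannot be smaller than $p$. For comparison, the lengths computed in \cite{BO,cox} on the unit sphere give $\sqrt{n/|S|}\,(L_{n+1}-L_n)\approx1.69$ for $n=31$.
\end{rem}

\section{Conclusions}

The finite tables of optimal costs on closed surfaces are exactly the positive sequences which satisfy \eqref{divisibility}. Fixing the genus or requiring an embedding in $\R^3$ adds no restriction. The monotonicity seen in the tables of Bogosel and Oudet therefore does not extend to all the surfaces covered by their method.

It does hold on each surface from some index on, with increments of exact order $n^{-1/2}$. By Remark \ref{rem-decreasing} and scaling, this index cannot be bounded in terms of the area and the genus. Our proof uses compactness and gives no explicit value for it. In particular, we do not prove that $L_n$ is increasing for all $n$ on the round sphere.

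\begin{thebibliography}{99}

\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann and B.~Aronov. Minkowski-type theorems and least-squares clustering. {\em Algorithmica}, 20:61--76, 1998.

\bibitem{bernstein} F.~Bernstein. \"Uber die isoperimetrische Eigenschaft des Kreises auf der Kugeloberfl\"ache und in der Ebene. {\em Math. Ann.}, 60:117--136, 1905.

\bibitem{BO} B.~Bogosel and \'E.~Oudet. Partitions of minimal length on manifolds. arXiv:1606.02873, 2016.

\bibitem{CDM} M.~Caroccia, K.~DeMason and F.~Maggi. On the emergence of almost-honeycomb structures in low-energy planar clusters. Preprint, 2025.

\bibitem{CM} M.~Caroccia and F.~Maggi. A sharp quantitative version of Hales' isoperimetric honeycomb theorem. arXiv:1410.6128, 2014.

\bibitem{CW} R.~R. Coifman and G.~Weiss. {\em Analyse harmonique non-commutative sur certains espaces homog\`enes}. Lecture Notes in Mathematics 242, Springer, 1971.

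\bibitem{cdv} Y.~Colin de Verdi\`ere. Construction de laplaciens dont une partie finie du spectre est donn\'ee. {\em Ann. Sci. \'Ecole Norm. Sup.}, 20:599--615, 1987.

\bibitem{corneli} J.~Corneli, P.~Holt, G.~Lee, N.~Leger, E.~Schoenfeld and B.~Steinhurst. The double bubble problem on the flat two-torus. arXiv:math/0308262, 2003.

\bibitem{cox} S.~J. Cox and E.~Flikkema. The minimal perimeter for $N$ confined deformable bubbles of equal area. {\em Electron. J. Combin.}, 17:R45, 2010.

\bibitem{engelstein} M.~Engelstein. The least-perimeter partition of a sphere into four equal areas. {\em Discrete Comput. Geom.}, 44:645--653, 2010.

\bibitem{hales} T.~C. Hales. The honeycomb conjecture. {\em Discrete Comput. Geom.}, 25:1--22, 2001.

\bibitem{hales-sphere} T.~C. Hales. The honeycomb problem on the sphere. Preprint, 2002.

\bibitem{masters} J.~D. Masters. The perimeter-minimizing enclosure of two areas in $S^2$. {\em Real Anal. Exchange}, 22:645--654, 1996/97.

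\bibitem{morgan} F.~Morgan. Soap bubbles in $\mathbf R^2$ and in surfaces. {\em Pacific J. Math.}, 165:347--361, 1994.

\bibitem{moser} J.~Moser. On the volume elements on a manifold. {\em Trans. Amer. Math. Soc.}, 120:286--294, 1965.

\bibitem{NN} F.~Nobili and M.~Novaga. Lattice tilings with minimal perimeter and unequal volumes. arXiv:2406.12461, 2024.

\end{thebibliography}

\end{document}
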